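# Sharp limits for feasible Newton-like projection and contraction methods

Claude

*Autonomous unpublished manuscript*

**Summary.** He's Newton-like methods for the linear projection equation

$$u=P_\Omega[u-(Mu+q)]$$

produce iterates that may leave the convex set $\Omega$. We study what happens when each iterate is projected back onto $\Omega$, for symmetric positive definite $M$ with condition number $\kappa$. The projected form of his Method 4, with unit step, converges for all problems of condition number $\kappa$ if and only if $\kappa\le(1+\sqrt2)^2$. Among matrices with $\lambda_{\min}(M)\ge1$, shorter steps extend this range exactly to $\kappa\le(1+\sqrt2)^4$. For every larger $\kappa$ there is a complementarity problem in three variables on which every choice of nonnegative step lengths fails, from an open set of starting points. Scaling $M$ down restores convergence. However, no fixed direction matrix gives the projected iteration a worst-case factor better than $1-8/\kappa$.

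*Mathematics Subject Classification:* 90C33, 65K05

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be symmetric positive definite, let $q\in\mathbb R^n$, and let $P_\Omega$ be the Euclidean projection onto a nonempty closed convex set $\Omega$. The linear projection equation

$$u=P_\Omega[u-(Mu+q)] \tag{1}$$

has a unique solution $u^*$, the minimizer of $f(u)=\frac12u^TMu+q^Tu$ on $\Omega$. For $\Omega=\mathbb R^n_+$ it is a linear complementarity problem. Using the residual

$$e(u)=u-P_\Omega[u-(Mu+q)],$$

He [7] introduced the methods

$$u^{k+1}=u^k-\gamma\rho(u^k)Qe(u^k),\qquad \rho(u)=\frac{\|e(u)\|^2}{\|Qe(u)\|_G^2},\qquad G=(I+M)Q^{-1}. \tag{2}$$

His Methods 1–4 take $Q=I$, $M^{-1}$, $I+M^{-1}$ and $(I+M)^{-1}$, respectively. In Method 4 we have $\rho\equiv1$. The basic choice of $\gamma\in(0,2)$ is $\gamma=1$, and values $\gamma\ge1$ are recommended. Every step decreases $\|u^k-u^*\|_G$.

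The original projection and contraction method [6] ends each step with a projection, so its iterates are feasible. Those of Methods 2–4 need not be. In [7, Sect. 4] He points out that he has no proof of

$$\|P_\Omega[u-\gamma\rho(u)Qe(u)]-u^*\|_G\le\|u-u^*\|_G,\qquad u\in\Omega. \tag{3}$$

This leaves open the convergence of the feasible iteration

$$u^{k+1}=P_\Omega[u^k-t_kQe(u^k)],\qquad u^0\in\Omega, \tag{4}$$

with $t_k=\gamma\rho(u^k)$ or with any other step lengths.

Several neighbouring schemes are well understood. Projecting in the $G$-norm preserves contraction (see Solodov and Tseng [12] for scaled methods of this kind), but that projection is itself a quadratic program. Method 4 is Douglas–Rachford splitting [9], for which sharp rates are known [2, 5]. These rates do not cover the extra projection. The closest negative result is Bertsekas' observation [1] that $P_\Omega[u-tQ\nabla f(u)]$ can fail to give descent for nondiagonal $Q$, which led to the two-metric methods [4]. That map can have the wrong fixed points, whereas (4) cannot. We know of no earlier sharp convergence criterion for (4).

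Our aim is to determine how far the results of [7] extend to (4). Inequality (3) fails for Methods 2 and 4 at every condition number greater than one. For Method 4, convergence nevertheless persists up to two exact thresholds:

- With unit steps and arbitrary scaling of $M$, the threshold is $3+2\sqrt2$.
- With freely chosen nonnegative steps and $\lambda_{\min}(M)\ge1$, it is $17+12\sqrt2$.

When $\lambda_{\min}(M)\ge1$ and $1\le\gamma<2$, we also obtain a necessary and sufficient condition for each individual matrix. For Methods 2 and 3 we prove negative results only.

Sect. 2 explains the difficulty. Sect. 3 proves a descent inequality that replaces (3). Sect. 4 contains the counterexamples, and Sect. 5 the matching convergence results. Sect. 6 gives a lower bound for arbitrary direction matrices.

We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_G^2=u^TGu$. The extreme eigenvalues of $M$ are $\mu\le L$. We put

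$$H=I+M,\qquad \kappa=\frac L\mu,\qquad s=\frac{L+\mu}{2\sqrt{L\mu}},\qquad \sigma=1+\sqrt2 .$$

Thus $\sigma^2=2\sigma+1$ and $4s^2=\kappa+2+\kappa^{-1}$. The conditions $s\le\sqrt2$ and $s\le3$ mean $\kappa\le\sigma^2=3+2\sqrt2$ and $\kappa\le\sigma^4=17+12\sqrt2$, respectively.

## 2. Motivation

The projected form of Method 4 is

$$u^{k+1}=P_\Omega[u^k-\gamma H^{-1}e(u^k)],\qquad 0<\gamma<2. \tag{5}$$

We call the pair $(M,\gamma)$ *safe* if (5) converges to $u^*$ for every $\Omega$, every $q$ and every $u^0\in\Omega$.

Without the outer projection, the new point $u'$ satisfies

$$Hu'+q=\Big(1-\frac\gamma2\Big)(Hu+q)+\frac\gamma2\,(2P_\Omega-I)(u-Mu-q).$$

Since $2P_\Omega-I$ is nonexpansive, this gives the known estimate [5]

$$\|H(u'-u^*)\|\le\Big(1-\frac\gamma2+\frac\gamma2\|(I-M)H^{-1}\|\Big)\|H(u-u^*)\|, \tag{6}$$

whose factor is less than one. The outer projection is nonexpansive in the Euclidean norm. So (5) composes two maps that behave well in different norms.

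The composition creates no false fixed points. If $u=P_\Omega[u-tQe(u)]$ with $t>0$, the projection inequality at the feasible point $u-e(u)$ gives $e(u)^TQe(u)\le0$. Hence $e(u)=0$.

The search path can still lead away from the solution. Take $\Omega=\mathbb R^3_+$ and $q=0$, so that $u^*=0$, and let

$$M=\begin{pmatrix}9&-12&-8\\-12&17&12\\-8&12&9\end{pmatrix},\qquad u=\begin{pmatrix}3\\4\\0\end{pmatrix}.$$

Then $e(u)=(-21,4,0)^T$, and Method 2 moves along $-M^{-1}e(u)=(141,184,-120)^T$. The projection deletes the last component and leaves the path $(3+141t,\,4+184t,\,0)^T$. We shall see that such behaviour can persist forever.

## 3. The main theorem

Our replacement for the distance to $u^*$ is built from

$$\varphi(u)=f(u)-(Mu+q)^Te(u)+\tfrac12\|e(u)\|^2 .$$

This is the forward–backward envelope of Patrinos and Bemporad [10], that is, $f$ minus Fukushima's gap function [3]. It was applied to Douglas–Rachford splitting in [11]. We use it with a negative sign, and combine it with quadratic inequalities between consecutive iterates in the manner of [8, 13].

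**Theorem 1.** *Let $0<\gamma<2$, $0\le\theta\le1$ and $0\le d\le c\le b$. For $\lambda\in[\mu,L]$ put*

$$h=1+\lambda,\qquad X=c+\frac{\gamma b}{2h}-\theta(\lambda-1),\qquad Y=h-d+\frac{\gamma b}{2h}.$$

*Suppose that for all such $\lambda$*

$$X^2<\frac{2\gamma c}{h}\,(b+\lambda), \tag{7}$$

$$Y^2<\Big(4-\frac{2\gamma d}{h}\Big)(b+\lambda). \tag{8}$$

*Then $(M,\gamma)$ is safe. The convergence is globally R-linear, with a factor independent of $\Omega$ and $q$.*

*Proof.* For arbitrary $u,u'\in\mathbb R^n$ write $e=e(u)$, $e'=e(u')$, $v=u-u'$ and $g=Mu+q$. Expansion gives

$$\varphi(u')-\varphi(u)=g^T(e-e'-v)+\tfrac12v^TMv+v^TMe'+\tfrac12\|e'\|^2-\tfrac12\|e\|^2 .$$

Since $u-e=P_\Omega[u-g]$ and $u'-e'\in\Omega$, we have $(g-e)^T(e-e'-v)\ge0$. Therefore

$$\varphi(u')-\varphi(u)\ge\tfrac12\|e-e'\|^2+\tfrac12v^TMv+v^T(Me'-e). \tag{9}$$

Put $x=(e+e')/2$ and $y=(e-e')/2$. Multiply (9) by $1+\theta$, and add $1-\theta$ times the same inequality with $u$ and $u'$ interchanged. The result is

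$$2\theta\{\varphi(u')-\varphi(u)\}\ge4\|y\|^2+v^TMv-2v^THy+2\theta v^T(M-I)x. \tag{10}$$

Now let $u\in\Omega$, and let $u'$ be its successor under (5). The vector

$$r=v-\gamma H^{-1}(x+y)$$

satisfies $r^T(p-u')\le0$ for all $p\in\Omega$. Use the three feasible points $p=u$, $u-e$, $u'-e'$ with the nonnegative weights $b-c+d$, $c-d$, $c+d$. This yields

$$r^T(bv-2cx+2dy)\le0. \tag{11}$$

Add the left side of (11) to the right side of (10), and pass to an orthonormal eigenbasis of $M$. The coordinate $i$, with eigenvalue $\lambda$, contributes

$$(b+\lambda)v_i^2-2v_i(Xx_i+Yy_i)+\frac{2\gamma c}{h}x_i^2+\Big(4-\frac{2\gamma d}h\Big)y_i^2+\frac{2\gamma(c-d)}hx_iy_i .$$

Its minimum over $v_i$ is

$$\Big(\frac{2\gamma c}h-\frac{X^2}{b+\lambda}\Big)x_i^2+\Big(4-\frac{2\gamma d}h-\frac{Y^2}{b+\lambda}\Big)y_i^2+4z(\lambda)x_iy_i,$$

where

$$z(\lambda)=\frac{\gamma(c-d)}{2h}-\frac{XY}{2(b+\lambda)}.$$

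By (7) and (8), the first two coefficients are at least $2\varepsilon$ on $[\mu,L]$ for some $\varepsilon>0$. Moreover $2x_i^2+2y_i^2\ge e_i^2$ and $4x_iy_i=e_i^2-e_i'^2$. Hence the continuous function

$$V(u)=2\theta\{\varphi(u^*)-\varphi(u)\}-e(u)^Tz(M)e(u)$$

satisfies $V(u^*)=0$ and

$$V(u')\le V(u)-\varepsilon\|e(u)\|^2. \tag{12}$$

We next bound $V$ from below. An *unprojected* step of Method 4 has $r=0$, so it satisfies (11) and (12) from any $u\in\mathbb R^n$. By (6) the unprojected iterates tend to $u^*$. Summing (12) along them gives

$$V(u)\ge\varepsilon\|e(u)\|^2\qquad\forall u\in\mathbb R^n. \tag{13}$$

For an upper bound we use [7, Theorem 1], which states that

$$(u-u^*)^THe(u)\ge\|e(u)\|^2+(u-u^*)^TM(u-u^*)\qquad\forall u\in\mathbb R^n.$$

It implies

$$\|u-u^*\|\le\frac{1+L}{\mu}\|e(u)\|. \tag{14}$$

Inequality (9) for the pair $(u^*,u)$ gives $\varphi(u^*)-\varphi(u)\le(u-u^*)^TMe(u)$. Thus $V(u)\le C\|e(u)\|^2$ with a constant $C>\varepsilon$ independent of $\Omega$ and $q$. By (12),

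$$V(u^{k+1})\le(1-\varepsilon/C)V(u^k).$$

The assertion now follows from (13) and (14). □

## 4. The examples and their expansive properties

All examples have $q=0$ and $u^*=0$. The first uses a mixture of extreme eigenvectors, as in Kantorovich's inequality.

**Theorem 2.** *Let $0<\gamma<2$. If (5) converges to $u^*$ whenever $q=0$ and $\Omega$ is a line through the origin, then*

$$\gamma(1+\mu+L)^2<8(1+\mu)(1+L). \tag{15}$$

*Proof.* Suppose (15) fails, and put $m=(1+\mu+L)/2$. Then $m^2>(1+\mu)(1+L)$, so $m>1+\mu$. Hence $\mu<m<L$.

Choose a unit vector $x$ with $x^TMx=m$ in a plane spanned by eigenvectors for $\mu$ and $L$. On this plane

$$H^{-1}=\frac{2mI-M}{(1+\mu)(1+L)} .$$

For $u\in\Omega=\mathbb Rx$ we have $e(u)=mu$, and (5) becomes

$$u^{k+1}=\Big(1-\frac{\gamma m^2}{(1+\mu)(1+L)}\Big)u^k .$$

The factor is at most $-1$. □

In the rest of this section $\Omega=\mathbb R^3_+$, so $e(u)=\min\{u,Mu\}$ componentwise. For $s>1$ let $\tau=\sqrt{(s^2-1)/2}$ and

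$$A_s=\begin{pmatrix}\frac{s+1}2&-\tau&-\frac{s-1}2\\[2pt] -\tau&s&\tau\\[2pt] -\frac{s-1}2&\tau&\frac{s+1}2\end{pmatrix}.$$

The orthonormal vectors

$$a_+=\tfrac12(-1,\sqrt2,1)^T,\qquad a_0=\tfrac1{\sqrt2}(1,0,1)^T,\qquad a_-=\tfrac12(1,\sqrt2,-1)^T$$

are eigenvectors, with eigenvalues $s+\sqrt{s^2-1}$, $1$ and $s-\sqrt{s^2-1}$. So the parameter $s$ agrees with the notation of Sect. 1. The matrix in Sect. 2 is $A_{17}$.

The inverse of $A_s$ is obtained by changing the sign of $\tau$. Its first column has signs $(+,+,-)$. The projection $w$ of this column onto $\Omega$ satisfies

$$w=\Big(\frac{s+1}2,\ \tau,\ 0\Big)^T,\qquad A_sw=\Big(1-\frac{(s-1)^2}4,\ \frac{(s-1)\tau}2,\ \frac{s^2-1}4\Big)^T. \tag{16}$$

**Theorem 3.** *For every $\kappa>1$ and $0<\gamma<2$, inequality (3) fails for Methods 2 and 4 on some problem with $\Omega=\mathbb R^3_+$ and condition number $\kappa$.*

*Proof.* Let $M=\alpha A_s$ and $u=(\tau,\frac{s+1}2+\delta,0)^T$. Then

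$$A_su=\Big(-\tau\delta,\ \frac{s+1}2+s\delta,\ \tau(1+\delta)\Big)^T.$$

By (16), we can fix $\delta>0$ so small that $(A_su)^TA_sw>0$. As $\alpha\to\infty$, both methods satisfy

$$e(u)/\alpha\to(-\tau\delta,0,0)^T,\qquad \alpha Q\to A_s^{-1},\qquad \rho(u)\to1,\qquad G/\alpha^2\to A_s^2 .$$

The projected point therefore tends to $u+\gamma\tau\delta w$. Since $\|A_s(u+\gamma\tau\delta w)\|>\|A_su\|$, inequality (3) fails for large $\alpha$. □

The first component of $A_sw$ changes sign at $s=3$. Beyond that value, the projected step enlarges the very residual that it was meant to remove.

**Theorem 4.** *Consider either of the following cases, with $\alpha$ sufficiently large:*

*(i) $M=\alpha A_s$ with any fixed $s>3$, and $Q$ from Method 2 or 4;*

*(ii) $M=\alpha a_+a_+^T+\sqrt\alpha\,a_0a_0^T+\alpha^{-1}a_-a_-^T$, and $Q$ from Method 2, 3 or 4.*

*Then there are $\nu>0$ and a cone $K\subset\{u\ge0:u_1>0\}$ with nonempty interior such that, for every $u^0\in K$ and all step lengths $t_k\ge0$, iteration (4) satisfies*

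$$u^{k+1}\in K,\qquad u_1^{k+1}\ge(1+\nu t_k)u_1^k .$$

*In particular, the iterates stay away from $u^*$. They are unbounded if $\sum t_k=\infty$.*

*Proof.* In each case there are matrices $A,B$ and numbers $\beta=\beta(\alpha)>0$ such that

$$M/\alpha\to A,\qquad \beta Q\to B\qquad(\alpha\to\infty).$$

In (i) take $A=A_s$, $B=A_s^{-1}$ and $\beta=\alpha$. In (ii) take $A=a_+a_+^T$ and $B=a_-a_-^T$, with $\beta=1/\alpha$ for Methods 2 and 3 and $\beta=1$ for Method 4.

The first column $B_1$ of $B$ has signs $(+,+,-)$. For $w=P_\Omega[B_1]$, the vector $Aw$ has signs $(-,+,+)$. This follows from (16) in case (i), and from $Aw=a_+/8$ in case (ii).

Choose $0<\delta<w_2/w_1$ so small that $Au$ has signs $(-,+,+)$ throughout

$$K=\Big\{u:\ u_1>0,\ \ \Big|\frac{u_2}{u_1}-\frac{w_2}{w_1}\Big|\le\delta,\ \ 0\le u_3\le\delta u_1\Big\}.$$

Put $p=-Qe(u)$. Uniformly on the compact section $u_1=1$ of $K$, we have

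$$e(u)/\alpha\to\min\{0,Au\}=((Au)_1,0,0)^T,\qquad (\beta/\alpha)\,p\to|(Au)_1|\,B_1 .$$

On this section $|(Au)_1|$ is bounded away from zero, and $p$ is positively homogeneous in $u$. So for each large $\alpha$ there is $\nu>0$ such that

$$p_1\ge\nu u_1,\qquad \Big|\frac{p_2}{p_1}-\frac{w_2}{w_1}\Big|\le\delta,\qquad p_3<0\qquad\forall u\in K.$$

For $t\ge0$ it follows that

$$P_\Omega[u+tp]=(u_1+tp_1,\ u_2+tp_2,\ \max\{0,u_3+tp_3\})^T.$$

The first component is at least $(1+\nu t)u_1$. The ratio of the second to the first lies between $u_2/u_1$ and $p_2/p_1$. The third lies in $[0,u_3]$. Hence the new point belongs to $K$. □

**Remark.** In case (ii) we have $\mu L=1$, which is the scaling that minimizes the factor in (6). The failure thus also occurs when the unprojected Method 4 is optimally scaled.

## 5. Convergence

We now choose the parameters in Theorem 1. Condition (7) is where the constant $\sigma^4$ enters.

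**Lemma 1.** *Let $\mu\ge1$, $\kappa\le\sigma^4$, $0<\gamma<2$ and $\omega=\sigma^2\mu+\frac54$. Suppose that $0<b\le9\omega^2$ and $\gamma b\le2\omega^2$. Then*

$$\theta=\frac{\gamma b}{2\omega^2},\qquad c=4\sigma^2\mu\theta$$

*satisfy $0<\theta\le1$, $0<c\le b$ and (7).*

*Proof.* The bound on $\theta$ is immediate, and $c\le b$ follows from $\omega^2\ge5\sigma^2\mu$. For $\lambda\in[\mu,L]$ put

$$\xi=2\sigma\sqrt{\mu h},\qquad \eta=\sqrt{\omega^2+\lambda/9},\qquad \zeta=\sqrt{\lambda^2-1+\lambda/9}.$$

Then

$$X=\frac\theta h(\xi^2+\eta^2-\zeta^2),\qquad \frac{2\gamma c}h(b+\lambda)=\frac{4\theta^2\xi^2}{h^2}\Big(\omega^2+\frac{\omega^2\lambda}b\Big)\ge\frac{4\theta^2\xi^2\eta^2}{h^2}.$$

It therefore suffices to prove the three triangle inequalities $|\xi-\eta|<\zeta<\xi+\eta$. Squaring shows that

$$\zeta\ge\lambda-\tfrac23\quad(\lambda\ge1),\qquad \zeta>\lambda-\tfrac14\quad(\lambda\ge2). \tag{17}$$

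First,

$$\xi-\eta\le\xi-\omega=\lambda-\tfrac14-(\sqrt h-\sigma\sqrt\mu)^2 .$$

For $\lambda\le2$ the last square is at least $(\sigma-\sqrt3)^2>\frac5{12}$. So (17) gives $\xi-\eta<\zeta$ for all $\lambda\in[\mu,L]$.

Second, $\sqrt{\mu(1+\mu)}\ge\mu+\sqrt2-1$ for $\mu\ge1$, so $\xi\ge2\sigma\mu+2$. Also $\eta\le\omega+\lambda/(18\omega)$. Using (17), $\lambda\ge\mu$ and $\omega>\mu$, we obtain

$$\xi+\zeta-\eta\ge2\sigma\mu+2+\mu-\tfrac1{18}-\tfrac23-\omega=\tfrac1{36}>0 .$$

Third, $\lambda\le\sigma^4\mu$ and $\sigma^2-\sigma=\sqrt2\,\sigma$ imply $(\sqrt\lambda-\sigma\sqrt\mu)^2\le2\sigma^2\mu$. Thus

$$\lambda\le2\sigma\sqrt{\mu\lambda}+\sigma^2\mu<\xi+\omega .$$

Hence $\zeta^2<(\xi+\omega)^2+\lambda/9\le(\xi+\eta)^2$. □

**Theorem 5.** *Let $0<\gamma<2$. The pair $(M,\gamma)$ is safe, with globally R-linear convergence, in each of the following cases:*

*(a) $\mu\ge1$, $s\le3$ and $\gamma s^2\le2$;*

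*(b) $\mu\ge1$, $\gamma\ge1$ and (15) holds;*

*(c) $\gamma\ge1$ and $L\le8/\gamma-2$.*

*Proof.* We verify the assumptions of Theorem 1. We shall use

$$h+\frac{h_1h_2}h\le h_1+h_2\qquad(0<h_1\le h\le h_2). \tag{18}$$

(a) Let $h_1=1+\mu$, $h_2=1+L$, $b=(h_1+h_2)^2/4$ and $d=0$. Since $\sqrt{\mu L}\le\sigma^2\mu$,

$$\sqrt b=1+s\sqrt{\mu L}\le s(1+\sqrt{\mu L})\le s\omega .$$

So Lemma 1 supplies $\theta$, $c$ and (7). Moreover $\gamma b/2\le(1+\sqrt{\mu L})^2\le h_1h_2$. By (18) we have $0<Y\le2\sqrt b$, which proves (8).

(b) Let $h_1=1+\mu$ and

$$m=\max\{(1+\mu+L)/2,\ \mu+\sigma\},\qquad h_2=2m-\mu\ge1+L .$$

We claim that

$$\gamma m^2<2h_1h_2. \tag{19}$$

For the first value of $m$ this is (15). For the second it follows from $\gamma<2$ and

$$m^2-h_1h_2=(m-h_1)^2-h_1=2-h_1\le0 .$$

Take $b=m(m-2)>0$ and $d=1$. From (19) we get $m\le\gamma m<4h_1\le8\mu$. Hence

$$L<16\mu,\qquad b\le\gamma b<64\mu^2<2\omega^2 .$$

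Lemma 1 again supplies $\theta$, $c$ and (7). Since $b\ge(\mu+\sqrt2)^2-1\ge2\sigma\mu$ and $\omega\le(\sigma^2+\frac54)\mu$,

$$c=\frac{2\gamma\sigma^2\mu b}{\omega^2}\ge\frac{4\sigma^3}{(\sigma^2+5/4)^2}>1=d .$$

To check (8), put $\ell=\gamma m^2/(2h)$. By (19) and (18), $\ell<h_1+h_2-h=2m-\lambda$. Consequently

$$0<Y=\lambda+\ell\Big(1-\frac2m\Big)\le\frac{2(b+\lambda)}m,\qquad 4-\frac{2\gamma}h=\frac{4(m^2-\ell)}{m^2}>\frac{4(b+\lambda)}{m^2}.$$

These two estimates imply (8).

(c) Put $\delta=2/\gamma-1\in(0,1]$, so that $1<h\le3+4\delta$. Take

$$\theta=0,\qquad c=1+\delta,\qquad b=c^2,\qquad d=\tfrac43\delta .$$

Then $0<d<c\le b\le4$ and $\gamma c=2$. Condition (7) holds because

$$\frac{hX^2}4=b+\frac{b\lambda^2}{4h}<b+\lambda .$$

Condition (8) is equivalent to

$$h-d+\frac ch<2\sqrt{\Big(1-\frac d{ch}\Big)(b+h-1)}. \tag{20}$$

On $[1,3+4\delta]$ the left side is positive and convex. The right side is concave, being twice the geometric mean of positive concave functions. So it suffices to check the endpoints.

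At $h=1$, the left side is $2-\delta/3$. The right side is $2\sqrt{(1+\delta)(1-\delta/3)}\ge2$.

At $h=3+4\delta$ we have $c/h<\frac13$, so the left side is less than $2(5+4\delta)/3$. Also

$$b+h-1=3+6\delta+\delta^2\le(1-\delta/4)\,ch .$$

The expression under the root in (20) is therefore at least

$$3+6\delta+\delta^2-\frac43\delta\Big(1-\frac\delta4\Big)=\frac{(5+4\delta)^2+2(1-\delta)(1+2\delta)}9\ge\frac{(5+4\delta)^2}9 .$$

This proves (20). □

Together with the examples, Theorem 5 gives the exact limits. In (ii) and (iii) below, $M$ ranges over symmetric positive definite matrices of all orders.

**Theorem 6.**

*(i) Let $\mu\ge1$ and $1\le\gamma<2$. Then $(M,\gamma)$ is safe if and only if (15) holds.*

*(ii) Let $1\le\gamma<2$. Then $(M,\gamma)$ is safe for all $M$ of condition number $\kappa$ if and only if*

$$\gamma\le\frac{8\kappa}{(1+\kappa)^2}. \tag{21}$$

*For $\gamma=1$ this means $\kappa\le3+2\sqrt2$.*

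*(iii) Let $0<\gamma<2$. Then $(M,\gamma)$ is safe for all $M$ with $\mu\ge1$ and condition number $\kappa$ if and only if (21) holds and $\kappa\le17+12\sqrt2$. For larger $\kappa$, no rule for choosing $t_k\ge0$ makes (4) with $Q=H^{-1}$ converge to $u^*$ on all such problems.*

*Proof.* Part (i) follows from Theorems 2 and 5(b).

Condition (21) is the same as $\gamma s^2\le2$. If it fails, then (15) fails for $\alpha M$ when $\alpha$ is large. So (21) is necessary in both (ii) and (iii).

For sufficiency in (ii), note that $s\le\sqrt2$. If $\mu\ge1$, Theorem 5(a) applies. If $\mu<1$, then

$$L<\kappa<4s^2-2\le8/\gamma-2,$$

and Theorem 5(c) applies.

The rest of (iii) follows from Theorems 5(a) and 4(i). □

## 6. Extensions and conclusions

As noted in [7], one may replace $(M,q)$ by $(\alpha M,\alpha q)$ for any $\alpha>0$. Write $e_\alpha$ for the resulting residual. By Theorem 5(c), the projected Method 4 with $\gamma=1$ converges for every condition number once $\alpha L\le6$.

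This repair sacrifices the speed of the method. With $\alpha=1/\sqrt{\mu L}$ and $\gamma=1$, the unprojected iteration has the factor $1-1/(1+\sqrt\kappa)$ by (6). For large $\kappa$, no fixed direction matrix allows the projected iteration to match it.

**Theorem 7.** *Let $Q$ be any real $n\times n$ matrix and let $\alpha>0$. Suppose that*

$$u^{k+1}=P_\Omega[u^k-Qe_\alpha(u^k)]$$

*converges to $u^*$ from every $u^0\in\Omega$ whenever $q=0$ and $\Omega$ is a line through the origin. Then on one such line $u^{k+1}=\vartheta u^k$ with $\vartheta>1-8/\kappa$.*

*Proof.* Put $S=(Q+Q^T)/2$. On the line spanned by a unit vector $x$, each step multiplies the iterate by $1-\alpha(x^TSx)(x^TMx)$. Hence

$$0<\alpha(x^TSx)(x^TMx)<2$$

for all unit $x$. In particular $S$ is positive definite.

Let $y$ and $z$ be unit eigenvectors for the largest eigenvalues of $S$ and $M$, with $y^Tz\ge0$. The vector $x=(y+z)/\|y+z\|$ has $(x^Ty)^2=(x^Tz)^2\ge\frac12$. It follows that $\alpha\|S\|L<8$. On an eigenline of $M$ for $\mu$, the factor is at least $1-\alpha\|S\|\mu>1-8/\kappa$. □

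The projected gradient method with its best constant step already has the factor $1-2/(\kappa+1)$. So for large $\kappa$, a stationary scheme of the form (4) can reduce its worst-case iteration count by a factor of at most about four. To keep the square-root rate of Method 4, one should let its iterates leave $\Omega$ and project only the output.

Some questions remain open. We have not decided whether (15) is sufficient when $\mu<1$. For $\gamma=1$ and $\mu\to0$, our results place the limiting bound on $L$ between 6 and 7. We also do not know whether the assumption $\mu\ge1$ can be removed from Theorem 6(iii). Finally, the threshold $17+12\sqrt2$ is sharp already on the orthant, whereas the sharpness of $3+2\sqrt2$ was shown on a line. For complementarity problems alone, the unit step may tolerate a larger condition number.
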